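# Negative additivity, conformity and intervals of measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of desirable gambles is negatively additive on a partition when a gamble that is desirable on none of the blocks is not desirable. Miranda and Zaffalon showed by an example that this does not force the induced lower prevision to be a marginal extension. We determine what it does force. On finite spaces, marginal models have a joint that conforms with independence and is negatively additive on each variable exactly when they are all vacuous, or are positive constant odds-ratio models with a common parameter, or belong to an explicit family on a $2\times3$ space. Negative additivity on all finite partitions characterises the intervals of measures, provided there are arbitrarily many disjoint events of positive lower probability. On $n\ge4$ points of positive lower probability it does so up to a truncation that we describe exactly. For such models the least number of partitions that must be checked has order $\log n$. If zero lower probabilities are allowed, it is exactly $\binom n2$, for strictly desirable gambles and $n\ge5$.

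**Keywords.** Coherent lower previsions, sets of desirable gambles, negative additivity, epistemic independence, marginal extension, intervals of measures.

## 1 Introduction

In Walley's theory [9], a marginal and a conditional lower prevision are combined by marginal extension, which is the imprecise counterpart of the law of total expectation. Many other joint models may share the same marginal and the same conditional. Miranda and Zaffalon [5] say that such joints *conform* with the assessments, and they look for behavioural properties that distinguish some of them.

One of these properties is *negative additivity*, also considered in [12]: a subject who does not want a gamble contingent on any block of a partition does not want it unconditionally. This is Savage's informal statement of the sure-thing principle [7, Section 2.7], read for incomplete preferences. It is related to the marginal extension in [5, Proposition 13], and [5, Example 9] shows that it does not imply it. That example has four points and vacuous conditional models. It leaves open whether the discrepancy survives positive probabilities, independence or further partitions, and which models satisfy these stronger requirements.

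We shall see that under all three requirements together the discrepancy can be almost the whole range of the gamble. The requirements are nevertheless very restrictive. For finitely many variables with finite ranges, we list the marginals whose conformity with independence is compatible with negative additivity (Theorem 1). We then characterise negative additivity on all finite partitions, first for finite spaces with positive lower probabilities (Theorem 2), and then for models with arbitrarily many disjoint events of positive lower probability (Theorem 3). Lastly, we prove lower and upper bounds on the number of partitions needed to guarantee it on a finite space (Theorem 4).

The answers involve the intervals of measures, or density ratio classes, of DeRobertis and Hartigan [3]. These have been characterised before by other means. Wasserman [10] uses invariance under updating and marginalisation. Bellini et al. [1] obtain the same functionals, on finite and on standard probability spaces, from an axiom about sums of gambles with a common disappointment event.

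Two results are closer to our hypothesis, and both assume symmetry. Seidenfeld and Wasserman [8] single out the density ratio neighbourhoods among symmetric ones by their immunity to dilation; see also [13]. Weber [11] derives shortfall risk measures from weak forms of dynamic consistency, under law invariance and regularity conditions. We assume no symmetry, reference measure or countable additivity.

Section 2 fixes the notation, and Section 3 contains the basic tools. Independent products are treated in Section 4, arbitrary finite partitions in Section 5, and the number of partitions in Section 6. Section 7 discusses what remains open.

## 2 Preliminaries

### 2.1 Coherent lower previsions

We write $\mathcal L(\Omega)$ for the gambles (bounded real functions) on $\Omega$, $\mathcal L^+$ for the non-negative non-zero ones, and $I_B$ for the indicator of $B$. A *coherent lower prevision* $\underline P$ is the lower envelope of a unique non-empty, weak\*-compact and convex set $\mathcal M(\underline P)$ of finitely additive probabilities. The upper envelope is denoted by $\overline P$.

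The *conditional natural extension* $\underline P(f|B)$ equals $\min\{P(f|B):P\in\mathcal M(\underline P)\}$ if $\underline P(B)>0$, and $\inf_Bf$ otherwise. Given a finite partition $\mathcal B$, we call $\underline P$ a *marginal extension* when $\underline P=\underline P(\underline P(\cdot|\mathcal B))$.

On a finite space, we say that $\underline P$ is *positive* when $\underline P(\omega)>0$ for every $\omega$. We shall often use the convex cone of *weights*
$$\mathcal C(\underline P):=\{\lambda P:\lambda>0,\ P\in\mathcal M(\underline P)\},$$
regarded as functions on $\Omega$, and write $w(f):=\sum_\omega w(\omega)f(\omega)$.

### 2.2 Sets of desirable gambles

A *coherent set* is a convex cone $\mathcal R$ of gambles with $\mathcal L^+\subseteq\mathcal R$ and $0\notin\mathcal R$. Any gamble that dominates an element of $\mathcal R$ is in $\mathcal R$. The set induces $\underline P(f):=\sup\{\mu:f-\mu\in\mathcal R\}$, and
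$$\underline P(f)>0\ \Rightarrow\ f\in\mathcal R\ \Rightarrow\ \underline P(f)\ge0.$$
The *strictly desirable* gambles $\underline{\mathcal R}:=\mathcal L^+\cup\{f:\underline P(f)>0\}$ form a coherent set inducing $\underline P$.

**Definition 1.** A coherent set $\mathcal R$ is *negatively additive* on a finite partition $\mathcal B$ when, for every gamble $f$,
$$\big(I_Bf\notin\mathcal R\ \text{ for all }B\in\mathcal B\big)\ \Rightarrow\ f\notin\mathcal R.$$
We say that $\underline P$ has this property when $\underline{\mathcal R}$ does, and that it is *fully* negatively additive when it has it on every finite partition.

### 2.3 Intervals of measures

Let $0\le L\le U$ be finite, finitely additive measures on all the subsets of $\Omega$, with $L(\Omega)>0$. The associated *interval of measures* is the coherent lower prevision
$$\underline P_{L,U}(f):=\inf\{W(f)/W(\Omega):L\le W\le U\}.$$
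For $S\subseteq\Omega$, put $W_S(A):=U(A\cap S)+L(A\setminus S)$ and $P_S:=W_S/W_S(\Omega)$. As in [3], consider
$$\phi(f):=L(f^+)-U(f^-)=\min_{L\le W\le U}W(f).$$
The minimum is attained at $W_S$ whenever $\{f<0\}\subseteq S\subseteq\{f\le0\}$. Hence $\underline P_{L,U}(f)$ is positive, zero or negative together with $\phi(f)$. Applying this to $f-\underline P_{L,U}(f)$ gives
$$\underline P_{L,U}=\min_{S\subseteq\Omega}P_S.\tag{1}$$
Since $\phi(f)=\sum_{B\in\mathcal B}\phi(I_Bf)$ for every finite partition, *every interval of measures is fully negatively additive*.

For a probability $P$ and $r\ge1$, the model $\underline P_{P,rP}$ is the *constant odds-ratio model* with centre $P$ and parameter $r$ [9, Section 2.9.4]. Suppose that $\Omega$ is finite and $P$ is positive. Its weights are then the positive $w$ such that $w(a)/w(b)\le rP(a)/P(b)$ for all $a\ne b$. These bounds are attained, so the model determines $P$ and $r$ if $|\Omega|\ge2$. Summing or restricting the inequalities $P\le W\le rP$ shows that marginalising or conditioning the model preserves $r$, and marginalises or conditions the centre.

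## 3 Negative additivity and pasting

We begin by translating Definition 1 into a property of weights. The equivalence of (b) and (c) below is essentially the description of sequential consistency by Roorda and Schumacher [6].

**Proposition 1.** *Let $\Omega$ be finite, and let $\underline P(B)>0$ for every block $B$ of a partition $\mathcal B$. The following are equivalent:*

*(a) Some coherent set inducing $\underline P$ is negatively additive on $\mathcal B$.*

*(b) For any weights $w_B\in\mathcal C(\underline P)$, $B\in\mathcal B$, there are $t_B>0$ such that $\sum_Bt_BI_Bw_B\in\mathcal C(\underline P)$.*

*(c) $\underline P(f)\le\max_B\underline P(f|B)$ for every $f$.*

*(d) $\underline P$ is negatively additive on $\mathcal B$.*

*Proof.* Let $\mathcal R$ be as in (a), and let $Q_B$ be the normalisation of $I_Bw_B$. If the convex hull of the $Q_B$ missed $\mathcal M(\underline P)$, separation would give $f$ with $\max_BQ_B(f)<0<\underline P(f)$. Then $f\in\mathcal R$, while $\underline P(I_Bf)<0$ for every $B$, a contradiction. So some mixture of the $Q_B$ lies in $\mathcal M(\underline P)$. Its coefficients are positive because $\underline P(B)>0$, which proves (b).

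Applying (b) to weights that attain the values $\underline P(f|B)$ gives (c).

Assume (c), and that no $I_Bf$ belongs to $\underline{\mathcal R}$. Then $f\notin\mathcal L^+$ and $\underline P(f|B)\le0$ for all $B$, so $f\notin\underline{\mathcal R}$. This proves (d), which trivially implies (a). □

We refer to the operation in (b) as *pasting*. To exploit it, define on a finite space
$$J:=\{\omega:\underline P(\omega)>0\},\qquad K:=\{\omega:\overline P(\omega)>0\},$$
and, for $b\in J$ and $a\ne b$, the *upper odds*
$$c(a,b):=\max\{w(a)/w(b):w\in\mathcal C(\underline P)\}.$$
They are finite, and they are positive exactly when $a\in K$.

**Proposition 2.** *Let $\Omega$ be finite, $|J|\ge2$ and $|K|\ge4$. Assume that*
$$c(a,b)\,c(a',b')=c(a,b')\,c(a',b)\tag{2}$$
*for any four distinct points with $b,b'\in J$. Then there are measures $L\le U$, with supports $J$ and $K$ respectively, such that $c(a,b)=U(a)/L(b)$ for all $b\in J$ and $a\ne b$. Every weight has a positive multiple between $L$ and $U$, and so $\underline P\ge\underline P_{L,U}$.*

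*Proof.* For $b,b'\in J$, put $\rho(b,b'):=c(a,b')/c(a,b)$ with $a\in K\setminus\{b,b'\}$. By (2), the choice of $a$ is immaterial. Given three points of $J$, we can take the same $a$ for all of them, whence $\rho(b,b')\rho(b',b'')=\rho(b,b'')$. Therefore $\rho(b,b')=L(b)/L(b')$ for some positive function $L$ on $J$, which we extend by zero. The number $U(a):=c(a,b)L(b)$ then does not depend on $b\in J\setminus\{a\}$.

Given $b\in J$, choose $b'\in J\setminus\{b\}$ and $a\in K\setminus\{b,b'\}$. The inequality $c(a,b')\le c(a,b)c(b,b')$ reduces to $L(b)\le U(b)$.

Finally, scale a weight $w$ so that $\min_Jw/L=1$, and let $b$ attain this minimum. Then $w\ge L$, $w(b)\le U(b)$, and $w(a)\le c(a,b)L(b)=U(a)$ for $a\ne b$. □

In the opposite direction we shall use the following criterion. Call $(f,g)$ a *critical pair* when $fg=0$, each of $f,g$ takes both positive and negative values, and $\underline P(f),\underline P(g)\le0$.

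**Proposition 3.** *If $\underline P(f+g)\le0$ for every critical pair, then $\underline P$ is fully negatively additive. This inequality holds for a given critical pair if there are $L,U$ such that $\underline P_{L,U}\le\underline P\le P_S$, where $S:=\{f+g<0\}$.*

*Proof.* By induction on the number of blocks, it is enough to show that $f+g\notin\underline{\mathcal R}$ whenever $f,g\notin\underline{\mathcal R}$ and $fg=0$. This is clear if $f\le0$ or $g\le0$. Otherwise the pair is critical, $f+g\notin\mathcal L^+$, and the hypothesis applies.

For the second statement, $\underline P_{L,U}\le\underline P$ gives $\phi(f),\phi(g)\le0$. Thus $W_S(f+g)=\phi(f)+\phi(g)\le0$. □

## 4 Independent products

Let $\mathcal X_1,\dots,\mathcal X_N$ be finite sets with at least two elements each, where $N\ge2$. For a set of indices $I$, we use $\mathcal X_I$ both for the product of the corresponding spaces and for the partition it determines.

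**Definition 2.** A coherent lower prevision $\underline P$ on $\mathcal X_1\times\dots\times\mathcal X_N$ *conforms with independence* when $\underline P(f|x_I)=\underline P(f)$ for all disjoint non-empty sets of indices $I,O$, all $x_I\in\mathcal X_I$ and all $\mathcal X_O$-measurable $f$.

For $N=2$ this is the requirement of [5, Definition 8]. By [5, Proposition 5], any two positive marginals have such a joint. Very few of them have one that is also negatively additive.

**Theorem 1.** *Let $\underline P_{\mathcal X_1},\dots,\underline P_{\mathcal X_N}$ be coherent lower previsions. They are the marginals of a joint $\underline P$ that conforms with independence, and is induced by a coherent set negatively additive on each of $\mathcal X_1,\dots,\mathcal X_N$, if and only if one of the following holds:*

*(a) All of them are vacuous.*

*(b) All of them are constant odds-ratio models, with positive centres $P_1,\dots,P_N$ and the same parameter $r$.*

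*(c) $N=2$ and, after relabelling, $|\mathcal X_1|=2$ and $\mathcal X_2=\mathbb Z/3\mathbb Z$. The first marginal is a constant odds-ratio model with positive centre and parameter $r$. The weights of the second are the pointwise products $vP_2$, where $P_2$ is a fixed positive mass function and $v$ ranges over*
$$H:=\{v>0:\ \beta^{-1}\le v(j)/v(j+1)\le\alpha\ \text{ for all }j\},$$
*for some $\alpha,\beta\ge1$ with $\alpha\beta=r^2$, $\alpha\le\beta^2$ and $\beta\le\alpha^2$.*

*Moreover, if $N\ge3$ and (b) holds, then the marginal of any such joint on any non-empty proper subset of the variables is the constant odds-ratio model with parameter $r$ and product centre.*

*Proof.* We start with necessity. If a marginal gives lower probability zero to some point, conformity makes all the other marginals vacuous. These then have points of lower probability zero, so the first marginal is vacuous too, and (a) holds. Assume from now on that the marginals are positive. Then so is $\underline P$, by the chain rule and conformity.

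*Step 1: two variables.* Let $N=2$, and let $\mathcal C_1,\mathcal C_2$ and $c_1,c_2$ be the weights and upper odds of the marginals. By conformity, for each $i\in\mathcal X_1$ the rows $w(i,\cdot)$ of the weights $w\in\mathcal C(\underline P)$ range over exactly $\mathcal C_2$. Similarly, each column ranges over $\mathcal C_1$. By Proposition 1, we can paste rows and we can paste columns.

Fix $i\ne i'$ in $\mathcal X_1$ and a non-empty proper subset $S$ of $\mathcal X_2$. Paste columns that attain $c_1(i,i')$ in the positions in $S$, and $c_1(i',i)$ in the other positions. The resulting weight satisfies, for $j\in S$ and $j'\notin S$,
$$c_1(i,i')c_1(i',i)=\frac{w(i,j)}{w(i,j')}\cdot\frac{w(i',j')}{w(i',j)}\le c_2(j,j')c_2(j',j).\tag{3}$$
Exchanging the variables gives the opposite inequality. So all these products have a common value $r^2$, with $r\ge1$, and both ratios in (3) attain their upper bounds. Consequently each of the two marginals has these properties:

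- (W) $c(a,b)c(b,a)=r^2$ whenever $a\ne b$.
- (V) For every non-empty proper subset $S$, some weight $v_S$ satisfies $v_S(a)/v_S(b)=c(a,b)$ for all $a\in S$ and $b\notin S$.

These equalities determine $v_S$ up to a factor. If $r=1$ the marginals are linear and (b) holds, so let $r>1$.

*Step 2: the models satisfying (W) and (V).* Suppose first that $c(a,b)=rP(a)/P(b)$ for some positive mass function $P$. Then the marginal dominates $\underline P_{P,rP}$, and $v_S$ is proportional to $P_S$. The centre $P_\emptyset$ is a mixture of $P_S$ and $P_{S^c}$. By (1), the marginal equals $\underline P_{P,rP}$.

On two points, such a $P$ exists by (W). On four or more points, the weight $v_{\{a,a'\}}$ yields (2), so $c(a,b)=U(a)/L(b)$ by Proposition 2. Property (W) says that the values of $U/L$ at any two distinct points have product $r^2$. Hence $U=rL$, and such a $P$ exists again.

On three points, put $\alpha^3:=\prod_jc(j,j+1)$ and $\beta:=r^2/\alpha$. There is a positive mass function $P$ with
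$$c(j,j+1)=\alpha\frac{P(j)}{P(j+1)},\qquad c(j+1,j)=\beta\frac{P(j+1)}{P(j)}.$$
The inequalities $c(a,b')\le c(a,b)c(b,b')$ give $\beta\le\alpha^2$ and $\alpha\le\beta^2$, and hence $\alpha,\beta\ge1$. Every weight, divided by $P$, lies in $H$.

On an extreme ray of $H$, at least two of the three ratios $v(j)/v(j+1)$ are at a bound. If two equal $\alpha$, the third is $\alpha^{-2}\le\beta^{-1}$, so it equals $\beta^{-1}$. If two equal $\beta^{-1}$, the third equals $\alpha$ in the same way. Thus one ratio is always $\alpha$ and another is $\beta^{-1}$. This means that $vP$ is proportional to some $v_S$. The weights are therefore exactly the $vP$ with $v\in H$. When $\alpha=\beta$, this is a constant odds-ratio model.

*Step 3: the exception requires a binary variable.* Let $\mathcal X_2=\mathbb Z/3\mathbb Z$ and $|\mathcal X_1|\ge3$. Take distinct $i_0,i_1,i_2\in\mathcal X_1$. By (W), the products of $c_1$ along the two orientations of this triple multiply to $r^6$. We may thus order the triple so that $\prod_jc_1(i_j,i_{j-1})\le r^3$. Paste rows so that row $i_j$ attains $c_2(j,j+1)$. Then
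$$\alpha^3=\prod_j\frac{w(i_j,j)}{w(i_j,j+1)}=\prod_j\frac{w(i_j,j)}{w(i_{j-1},j)}\le r^3.$$
Reversing the orientation of $\mathcal X_2$ gives $\beta\le r$. So $\alpha=\beta=r$, and necessity is proved for $N=2$.

*Step 4: more variables.* A set that is negatively additive on two partitions is so on their common refinement: if $f\in\mathcal R$, then some $I_Bf\in\mathcal R$, and then some $I_{B'}I_Bf\in\mathcal R$. For $N\ge3$ we can thus apply the above to $\mathcal X_k$ and the product of the remaining spaces. The latter has at least four elements, so both marginals are constant odds-ratio models with the same parameter. Marginalising shows that this parameter does not depend on $k$.

By conformity and the uniqueness of centres, the centre of each marginal on $N-1$ variables has conditionals equal to its marginals. It is therefore a product. This proves (b) and the final statement.

*Step 5: sufficiency.* In case (a), take the vacuous joint, for which $\underline{\mathcal R}=\mathcal L^+$. In case (b), take $\underline P_{P,rP}$ with $P:=P_1\times\dots\times P_N$. By Section 2.3, it has the right marginals, conforms with independence and is fully negatively additive.

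In case (c), take as weights all the arrays with rows in $\mathcal C_2$ and columns in $\mathcal C_1$. They include all the products of marginal weights, so this joint has the given marginals and conforms with independence. By Proposition 1, it remains to paste rows and columns. After dividing by the centre of the first marginal and by $P_2$, the weights are the pairs of rows $v,v'\in H$ with $v/v'\in[r^{-1},r]^3$.

For any $v,v'\in H$, two coordinates of $v/v'$ differ by a factor of at most $\alpha\beta=r^2$. So a multiple of $v/v'$ lies in $[r^{-1},r]^3$, and rows can be pasted.

To paste columns we must find, for any $z\in[r^{-1},r]^3$, some $v\in H$ with $zv\in H$. Put $\zeta_j:=z(j+1)/z(j)$. We need three numbers $v(j)/v(j+1)$ with product $1$, lying in the intervals
$$\big[\beta^{-1}\max\{1,\zeta_j\},\ \alpha\min\{1,\zeta_j\}\big].$$
These are non-empty because $r^{-2}\le\zeta_j\le r^2$. With $m:=\max z/\min z\le\alpha\beta$, the product of the left endpoints is $m/\beta^3\le1$, and that of the right endpoints is $\alpha^3/m\ge1$. The numbers exist by continuity. □

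Case (c) is not contained in (b). For instance, $r=8$, $\alpha=4$ and $\beta=16$ pair the probability interval $[1/9,8/9]$ with the triangle spanned by the cyclic shifts of $(16,4,1)/21$.

The theorem also settles the question for the independent natural extension [2] of positive marginals. For $N=2$, it is the smallest conforming joint [5, Proposition 7], so it inherits the pasting property from any other. It is thus negatively additive on both variables exactly in cases (b) and (c).

For $N\ge3$, neither it nor the strong product is negatively additive on every variable, unless the positive marginals are all linear. Indeed, in case (b) with $r>1$, their two-variable marginals contain products whose density with respect to the centre varies by a factor $r^2$, whereas the theorem allows only $r$.

The models that remain can be as far from a marginal extension as coherence permits:

**Example 1.** Let $\mathcal X_1=\mathcal X_2=\{0,1\}$ and $0<\varepsilon<1$. Take $P_1(1)=P_2(1)=\varepsilon^2$, $P:=P_1\times P_2$ and $r:=\varepsilon^{-3}$. Then $\underline P:=\underline P_{P,rP}$ is positive, conforms with independence and is fully negatively additive. An event with probability $t$ under the centre has upper probability $\psi(t):=rt/(rt+1-t)$. For $f:=1-I_{\{(1,1)\}}$ and $k=1,2$, we get
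$$\underline P(f)=1-\psi(\varepsilon^4)\ge1-\varepsilon,\qquad \underline P(\underline P(f|\mathcal X_k))=1-\psi(\varepsilon^2)^2\le2\varepsilon.$$
In [5, Example 9] the difference is one sixth of the range of the gamble. Here it tends to the whole range. ◊

## 5 Negative additivity on all partitions

We now drop the product structure. On a finite space with at least four points, a *pair partition* is one of the form $\{A,A^c\}$ with $|A|=2$. A family of two-block partitions *separates pairs* when any two disjoint two-point sets lie in opposite blocks of one of its members. The family of all pair partitions does so.

The main step is to assemble the measures $W_S$ from weights that are only known to be extreme on two points.

**Proposition 4.** *Let $\Omega$ be finite, and let a coherent set $\mathcal R$ induce $\underline P$, with $|J|\ge2$ and $|K|\ge4$. Assume that $\mathcal R$ is negatively additive on every member of a family $\mathbb F$, where either*

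*(i) $\mathbb F$ is the family of all pair partitions; or*

*(ii) $\mathbb F$ separates pairs and $\underline P$ is positive.*

*Then (2) holds, and the measures $L,U$ of Proposition 2 satisfy $\underline P_{L,U}\le\underline P\le P_S$ whenever $|S\cap K|\ge2$ and $|J\setminus S|\ge2$.*

*Proof.* Take four distinct points with $b,b'\in J$, and a member of $\mathbb F$ separating $\{a,b\}$ from $\{a',b'\}$. Pasting weights that attain $c(a,b)$ and $c(a',b')$ gives a weight $w$ with
$$c(a,b)c(a',b')=\frac{w(a)}{w(b')}\cdot\frac{w(a')}{w(b)}\le c(a,b')c(a',b).$$
Exchanging $b$ and $b'$ proves (2).

Let $\mathcal W$ be the set of weights between $L$ and $U$. Say that $w\in\mathcal W$ *realises* a pair $(S,T)$ of disjoint sets when $w=U$ on $S$ and $w=L$ on $T$. Call the pair *anchored* when $S$ meets $K$ and $T$ meets $J$. Every anchored pair of singletons $(\{a\},\{b\})$ is realised, by a weight that attains $c(a,b)$ and has been scaled into $\mathcal W$.

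Let $\{A,A^c\}\in\mathbb F$ have both blocks meeting $J$, and let $w,w'\in\mathcal W$. Pasting and scaling give $t,t'>0$ with
$$tI_Aw+t'I_{A^c}w'\in\mathcal W.\tag{4}$$
If $w$ realises an anchored pair lying in $A$, the upper bound $U$ forces $t\le1$ and the lower bound $L$ forces $t\ge1$. The same holds for $w'$ and $t'$. Thus:

(∗) If two realised anchored pairs lie in opposite blocks of a member of $\mathbb F$, their componentwise union is realised.

We must prove that $(S,S^c)$ is realised for each $S$ in the statement.

In case (i), choose distinct $a,a'\in S\cap K$ and distinct $b,b'\in J\setminus S$. Starting from $(\{a\},\{b\})$, we add the points $z\notin\{a,b,a',b'\}$ one at a time to the appropriate component, keeping the pair realised:

- If $z\notin K$, then $L$, $U$ and all the weights vanish at $z$, so there is nothing to do.
- If $z\in S\cap K$, apply (∗) with $(\{z\},\{b'\})$, and then discard $b'$.
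- If $z\in J\setminus S$, apply (∗) with $(\{a'\},\{z\})$, and then discard $a'$.
- If $z\in K\setminus(S\cup J)$, apply (4) with $A^c=\{z,b'\}$, the current weight $w$, and some $w'\in\mathcal W$ with $w'(z)=0=L(z)$. Here $t=1$.

A last application of (∗), with $(\{a'\},\{b'\})$, realises $(S,S^c)$.

In case (ii), every pair of disjoint non-empty sets is anchored. Let the size of a pair be its total number of points. A pair of size $s$ whose components both have at least two points is cut by some member of $\mathbb F$ into two anchored pairs, each of size at most $s-2$.

We show by induction that every anchored pair of size $m\le|\Omega|-2$ is realised. We know this for $m=2$. If $m\ge3$, at most one component is a singleton, and in that event we add an unused point to it. The resulting pair has size at most $m+1$, so it can be cut into two anchored pairs of size at most $m-1$. By (∗) it is realised, and therefore so is the original pair.

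Finally, $(S,S^c)$ can be cut into two anchored pairs of size at most $|\Omega|-2$, and (∗) applies once more. □

On at most three points there are no critical pairs, so every coherent lower prevision is fully negatively additive. On larger finite spaces we obtain the following.

**Theorem 2.** *A positive coherent lower prevision $\underline P$ on a space of $n\ge4$ points is fully negatively additive if and only if there are measures $L\le U$, positive at every point, such that*
$$\min_{S\subseteq\Omega}P_S\ \le\ \underline P\ \le\ \min_{2\le|S|\le n-2}P_S.\tag{5}$$

*Proof.* Necessity follows from Proposition 4 and (1). Conversely, for any critical pair the set $\{f+g<0\}$ has between $2$ and $n-2$ elements, so Proposition 3 applies. □

Thus at most $2n+2$ of the previsions $P_S$ that generate the interval of measures may be missing, and any coherent model between the two bounds is allowed. The bounds can differ:

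**Example 2.** Let $L$ be the counting measure, $U:=rL$ with $r>1$, and let $\underline P$ be the right-hand side of (5). All its upper odds equal $r$, and the only interval of measures with these odds is $\underline P_{L,U}$. But a singleton has upper probability $r/(2r+n-2)$ under $\underline P$, and $r/(r+n-1)$ under $\underline P_{L,U}$. So $\underline P$ is not an interval of measures.

For $n=4$ and $r\to\infty$, it tends to the lower envelope of the uniform distributions on two-point sets, which is the model of [5, Example 9]. ◊

The truncation disappears when there is no bound on the number of disjoint events of positive lower probability.

**Theorem 3.** *Let $\underline P$ be a coherent lower prevision on $\mathcal L(\Omega)$ such that, for every $k$, there are $k$ pairwise disjoint events of positive lower probability. The following are equivalent:*

*(a) Some coherent set inducing $\underline P$ is negatively additive on every two-block partition.*

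*(b) $\underline P$ is fully negatively additive.*

*(c) $\underline P$ is an interval of measures.*

*Proof.* We already know that (c)⇒(b)⇒(a). Let $\mathcal R$ be as in (a). For a finite partition $\pi$, the $\pi$-measurable gambles in $\mathcal R$ form a coherent set on the finite space $\pi$. This set is negatively additive on two-block partitions, and it induces the restriction $\underline P_\pi$ of $\underline P$.

Let $E,E',E''$ be disjoint events of positive lower probability. We claim that every finite partition of $E$ has a block of positive lower probability. By induction, it suffices to consider two blocks $A,A'$. Suppose that both have lower probability zero, and work in the finite partition generated by these events. The set $A\cup E'$ and its complement have positive lower probability. Paste a weight vanishing on $A$, used on $A\cup E'$, with a weight vanishing on $A'$, used on the complement. The result vanishes on $E$, a contradiction.

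Call $S$ *thick* when each of $S$ and $S^c$ includes two disjoint events of positive lower probability. By the claim, for all sufficiently fine $\pi$, both $S$ and $S^c$ are then unions of blocks, and each includes two blocks of positive lower probability.

Fix a thick set $S_0$. For all sufficiently fine $\pi$, Proposition 4 provides measures $L_\pi\le U_\pi$ on $\pi$, which we scale so that $L_\pi(\Omega)=1$. The measure equal to $U_\pi$ on $S_0$ and to $L_\pi$ on $S_0^c$ is a weight of $\underline P_\pi$. Hence $U_\pi(S_0)\le1/\underline P(S_0^c)$. In the same way, $U_\pi(S_0^c)\le1/\underline P(S_0)$.

Extend $L_\pi$ and $U_\pi$ to all events by placing the mass of each block at a chosen point of it. These measures are uniformly bounded. By Tychonoff's theorem, a subnet of the pairs $(L_\pi,U_\pi)$, directed by refinement, converges on every event. The limits are finite, finitely additive measures $L\le U$ with $L(\Omega)=1$.

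Let $S$ be thick, and let $f$ be a simple gamble with $\underline P(f)=0$. For all sufficiently fine $\pi$, Proposition 4 gives
$$L_\pi(f^+)-U_\pi(f^-)\ \le\ 0\ \le\ U_\pi(I_Sf)+L_\pi(I_{S^c}f).$$
In the limit, $\phi(f)\le0\le W_S(f)$. Adding constants and taking uniform limits of simple gambles, we deduce that
$$\underline P_{L,U}\le\underline P\le P_S\quad\text{for every thick }S.$$

Now let $S$ be arbitrary. Divide $4k$ disjoint events of positive lower probability into $k$ groups of four. The union of some group has $U$-measure at most $U(\Omega)/k$. Adding two events of this group to $S$ and removing the other two produces a thick set $S_k$, and
$$|W_{S_k}(f)-W_S(f)|\le\sup|f|\cdot U(\Omega)/k\quad\text{for every }f.$$
Since $W_S(\Omega)\ge1$, it follows that $P_{S_k}(f)\to P_S(f)$. So $\underline P\le P_S$ for every $S$, and (1) gives $\underline P=\underline P_{L,U}$. □

Example 2 shows that no fixed $k$ would suffice in the hypothesis. Nor does it suffice that $\Omega$ be infinite:

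**Example 3.** On an infinite space, let $\underline P$ be the lower envelope of the uniform distributions on two-point sets. The sum of a critical pair is negative at two points, so $\underline P$ is fully negatively additive by Proposition 3. If $A$ and $A^c$ both have at least two elements, then $\underline P(A)=\underline P(A^c)=0$. This is impossible for an interval of measures, because $L(\Omega)>0$. ◊

## 6 The number of partitions

Let $|\Omega|=n\ge4$. We ask next how far the requirement of all partitions can be relaxed. Recall that negative additivity of a lower prevision refers to its strictly desirable gambles.

**Definition 3.** A family $\mathbb F$ of partitions of $\Omega$, with any numbers of blocks, is a *test* for a class of coherent lower previsions when every member of the class that is negatively additive on each partition in $\mathbb F$ is fully negatively additive.

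**Theorem 4.**

*(a) The smallest test for the positive coherent lower previsions has at least $\log_2n$ and at most $\lceil21\log_2n\rceil$ members.*

*(b) A family is a test for all coherent lower previsions if and only if it contains every pair partition. For $n\ge5$, the smallest such test therefore has exactly $\binom n2$ members.*

*Proof.* (a) By Proposition 4(ii) and Theorem 2, every family that separates pairs is a test. Such families of logarithmic size are classical [4], and we recall the usual argument. A uniformly random subset and its complement separate two given disjoint pairs with probability $1/8$. There are fewer than $n^4$ choices of pairs, and $n^4(7/8)^k\le1$ for $k\ge21\log_2n$. So $k$ independent random subsets separate all of them with positive probability.

For the lower bound, let $|\mathbb F|<\log_2n$. Then there are two points $a\ne b$ that share a block in every two-block member of $\mathbb F$. Hence every $\mathcal B\in\mathbb F$ other than $\{\Omega\}$ has a block disjoint from $\{a,b\}$. Let $L$ be the counting measure and $U:=2L$, and consider the positive model
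$$\underline P:=\min_{S\ne\{a,b\}}P_S.$$

Take such a $\mathcal B$, and suppose that $I_Bf\notin\underline{\mathcal R}$ for all $B\in\mathcal B$. Then $f\notin\mathcal L^+$, and $\phi(I_Bf)\le0$ for all $B$. So $S:=\{f\le0\}$ meets every block, and thus differs from $\{a,b\}$. As $W_S(f)=\phi(f)\le0$, we get $f\notin\underline{\mathcal R}$. Therefore $\underline P$ is negatively additive on every member of $\mathbb F$.

Now choose a third point $d$, and put
$$f:=2I_{\{d\}}-I_{\{a\}},\qquad g:=\tfrac2{n-3}I_{\Omega\setminus\{a,b,d\}}-I_{\{b\}}.$$
These gambles have disjoint supports. Neither is in $\underline{\mathcal R}$, since each takes a negative value and $W_{\{a\}}(f)=W_{\{b\}}(g)=0$. Their sum vanishes nowhere and is negative exactly on $\{a,b\}$. Hence $W_S(f+g)>\phi(f+g)=0$ for all $S\ne\{a,b\}$. So $f+g\in\underline{\mathcal R}$, and $\mathbb F$ is not a test.

(b) Assume that $\underline P$ is negatively additive on every pair partition, and let $(f,g)$ be a critical pair. By Proposition 3, it suffices to show that $\underline P(f+g)\le0$.

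Suppose first that both $\{f>0\}$ and $\{g>0\}$ meet $J$. Since $\underline P(f),\underline P(g)\le0$, both $\{f<0\}$ and $\{g<0\}$ must meet $K$. Then Proposition 4(i) applies to $S:=\{f+g<0\}$, and Proposition 3 gives the inequality.

Otherwise we may assume that $\{g>0\}\cap J=\emptyset$. Fix $b$ with $g(b)<0$. Let $g(a)>0$, and let $h$ be a gamble that takes a negative value, vanishes at $a$ and $b$, and has $\underline P(h)\le0$. For $\varepsilon>0$, neither $h$ nor $g(a)I_{\{a\}}-\varepsilon I_{\{b\}}$ belongs to $\underline{\mathcal R}$, so their sum does not either. Letting $\varepsilon\to0$ gives $\underline P(h+g(a)I_{\{a\}})\le0$. Starting from $h=f$ and going through all such $a$, we obtain
$$\underline P(f+g)\le\underline P(f+g^+)\le0.$$

For the converse, fix a pair partition, with block $\{a,b\}$. We construct a model that is negatively additive on every partition except this one. Choose a third point $o$, put $F:=\Omega\setminus\{o,a,b\}\neq\emptyset$, and let $\underline P$ be the lower envelope of the uniform distributions on the members of
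$$\mathcal H:=\{A:o\in A,\ F\not\subseteq A\}\cup\{\Omega\}.$$

Let $\mathcal B$ be any other partition, let $B$ be its block containing $o$, and suppose that $I_{B'}f\notin\underline{\mathcal R}$ for all $B'\in\mathcal B$. In particular, $f\notin\mathcal L^+$.

- If $F\subseteq B$, any remaining blocks are singletons. So $f\le I_Bf$, and $f\notin\underline{\mathcal R}$.
- If $F\not\subseteq B$, take $A\in\mathcal H$ with $\sum_{\omega\in A\cap B}f(\omega)\le0$. Since $A\cap B\in\mathcal H$, again $f\notin\underline{\mathcal R}$.

Finally, put $f:=2(|F|I_{\{o\}}-I_F)$ and $g:=2I_{\{a\}}-I_{\{b\}}$. Both take negative values, and they sum to zero over $\Omega$ and over $\{o\}$, respectively. So neither is in $\underline{\mathcal R}$. But $f+g$ has sum at least $1$ over every member of $\mathcal H$. Negative additivity thus fails on the given pair partition, and every test must contain it. □

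## 7 Conclusions

Negative additivity does not bring a model close to a marginal extension, even when it is required on all partitions and combined with positivity and independence. Under the hypotheses of Theorems 2 and 3, it leads instead to intervals of measures, exactly or up to the truncation in (5). The counterexample in [5] is a limit of these truncated models.

Together with conformity, the property forces independent variables with finite ranges to share one degree of imprecision, measured by $r$. With three or more variables, this degree cannot grow when a proper subset of them is considered jointly. Zero lower probabilities, which are the obstacle to conformity in [5], also have a precise cost here: they raise the size of the smallest test from logarithmic to quadratic.

Three questions remain. We have not extended Theorem 1 to countable spaces, where conforming joints need not be conglomerable. We have not listed all the fully negatively additive models with zero lower probabilities that fall outside Theorem 3. And Theorem 4(a) determines the order of the smallest test, but not its leading constant.
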